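# HOW FAR UNCERTAINTY CAN ADVANCE OR DELAY CAPACITY EXPANSION ALONG A GROWTH TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study the dates at which capacity expansion projects are optimally installed. Their order is predetermined, operating costs are linear, installation costs are additive, and the demand is a trend disturbed by bounded additive shocks. Expected dates are averaged over the position of the trend relative to a project's break-even level.*

*Suppose the shocks are transitory, independent and identically distributed, and the trend is convex with a slope growing no faster than the rate of interest. We prove that no increase in risk can postpone the mean date of any project, although it raises the critical demands.*

*For a linear trend of slope $g$ and stationary, possibly dependent shocks, the mean delay relative to certainty lies between $-\frac{1-\beta}{1+\beta}\frac{v^2}{2g^2}$ and $\frac{\sigma^2}{2g^2}$. Here $\beta$ is the discount factor, and $v^2$ and $\sigma^2$ are the variances of the transitory and permanent shocks. Both bounds are attained. A further example shows that monotonicity in risk fails with two economic states.*

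Keywords: Capacity expansion; timing; increasing risk; sharp bounds.

**Résumé.** — *Nous étudions les dates moyennes d'installation de projets d'ordre fixé, à coûts d'exploitation linéaires et coûts d'installation additifs. Avec des chocs transitoires additifs, bornés, indépendants et de même loi, et une tendance convexe dont la pente croît au plus au taux d'intérêt, un risque accru ne retarde jamais ces dates. Pour une tendance linéaire et des chocs stationnaires bornés, nous donnons des bornes optimales sur l'avance et le retard.*

## 1. INTRODUCTION

This paper asks whether a riskier demand makes capacity arrive earlier or later, and by how much.

Venezia [1982] considered a finite set of projects facing a growing demand whose distribution depends on a Markov chain of economic states. For linear costs he proved that greater risk raises the critical demand at which the last project is installed. He also noticed that this need not lengthen the wait, because high demands become more likely. In his Table II the expected time to full capacity moves both up and down as risk increases. Neither the sign nor the possible size of the effect was determined.

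The same two forces recur in later work on irreversible investment. Metcalf and Hassett [1995] compare them numerically for random walks and mean-reverting processes. Abel and Eberly [1999] find that either can dominate in the long-run capital stock. In geometric Brownian models, the probability of investing (Sarkar [2000]), the expected date (Wong [2007]) and, for projects of finite life, the trigger itself (Gryglewicz *et al.* [2008]) need not be monotone in the volatility. These studies vary a parameter of a particular diffusion. We know of no earlier result that signs the effect on the date for all mean-preserving spreads of a growing demand, or bounds it sharply over all stationary shocks.

We show that both can be done when the shocks are added to a regular trend. Since time is discrete, an arbitrarily small shock can move an installation across the boundary between two periods. We remove this rounding effect by averaging over the position of the trend.

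Section 2 describes the optimal policy by means of a known index.

Section 3 treats a single economic state. If the trend is convex and its slope grows no faster than the rate of interest, every increase in risk weakly *advances* the mean date of every project. The higher critical values never outweigh the greater chance of exceeding them. The result covers linear trends, and geometric trends growing at most at the rate of interest.

Section 4 takes a linear trend and allows any bounded stationary shocks, permanent as in Manne [1961] or transitory as in Venezia [1982]. We prove that the mean delay $\Delta$ relative to certainty satisfies

$$-\frac{1-\beta}{1+\beta}\,\frac{v^2}{2g^2}\;\le\;\Delta\;\le\;\frac{\sigma^2}{2g^2}.$$

Thus a delay requires permanent risk, and an advance requires transitory risk. The advance is due to impatience, and vanishes as $\beta\to1$.

Section 5 shows that these results cannot be improved. Each bound is attained for every $\beta$, every $g$ and every value of the variance appearing in it. The monotonicity of Section 3 fails for every $\beta$ once there are two economic states.

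## 2. THE MODEL

Projects $1,\ldots,K$ must be installed in this order, possibly several at once. Project $j$ costs $M_j$ to install, and these costs add. With $k$ projects in place, a demand $x$ costs $p_k+q_kx$ to satisfy, where $q_0>q_1>\cdots>q_K$.

In period $t=0,1,\ldots$ the planner observes the demand $X_t$ and then chooses the capacity $k_t\ge k_{t-1}$, starting from $k_{-1}=0$. The aim is to minimize expected costs discounted by $\beta\in(0,1)$. We write $E_t$ for expectation given the information at $t$. We assume that $X_0$ is bounded and that $|X_{t+1}-X_t|\le\delta$ for some constant $\delta$.

Put $a_j=q_{j-1}-q_j$ and $b_j=p_j-p_{j-1}+(1-\beta)M_j$. The planner then maximizes the savings

$$E\sum_{t\ge0}\beta^tG_{k_t}(X_t),\qquad G_k(y)=\sum_{j\le k}(a_jy-b_j).\tag{2.1}$$

Consider a project that saves $X_s-y$ in each period $s$. The gain from postponing it beyond $t$ is

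$$H_t(y)=\operatorname*{ess\,sup}_{\tau>t}E_t\sum_{s=t}^{\tau-1}\beta^{s-t}(y-X_s),$$

where $\tau$ is a stopping time. Put $U_t(y)=H_t(y)^+$. The optimality equation is

$$H_t(y)=y-X_t+\beta E_tU_{t+1}(y).\tag{2.2}$$

We take versions of these functions that are continuous in $y$. The function $H_t$ is strictly increasing and has a unique zero $\xi_t$, which we call the *index*. Let $Y_{t,s}=\max_{t\le u\le s}\xi_u$. Lemma A.1 shows that $X_t-\xi_t$ is nonnegative and bounded, and that

$$E_t\sum_{s\ge t}\beta^sX_s=E_t\sum_{s\ge t}\beta^sY_{t,s}.\tag{2.3}$$

The index is of the kind introduced by Gittins [1979], and (2.3) is the representation of Bank and El Karoui [2004]. Its use for irreversible investment is standard (*see* Riedel and Su [2011]). We need the following form.

**PROPOSITION 2.1:** *Let $\tau(\ell)=\min\{t\ge0:\xi_t\ge\ell\}$. It is optimal to install project $j$ at $\tau(\ell_j)$, where*

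$$\ell_j=\min_{m\ge j}\ \max_{0\le k<j}\ \frac{b_{k+1}+\cdots+b_m}{a_{k+1}+\cdots+a_m}.$$

*Proof:* Suppose project $j$ is installed at $\tau_j$. By (2.3), the savings equal

$$E\sum_j\sum_{s\ge\tau_j}\beta^s(a_jY_{\tau_j,s}-b_j)\le E\sum_s\beta^sG_{k_s}(Y_{0,s})\le E\sum_s\beta^s\max_kG_k(Y_{0,s}).$$

The largest maximizer of $G_k(y)$ is at least $j$ if and only if some $m\ge j$ satisfies $G_m(y)\ge G_k(y)$ for all $k<j$. This is equivalent to $y\ge\ell_j$. Hence the stated policy respects the order and makes the second inequality an equality. It also has $Y_{\tau_j,s}=Y_{0,s}$ for $s\ge\tau_j$, which makes the first an equality.

Q.E.D.

The *break-even levels* $\ell_j$ do not depend on the demand process. It therefore suffices to study $\tau(\ell)$. The time to full capacity is $\tau(\ell_K)$.

## 3. EFFECT OF INCREASED UNCERTAINTY ON THE INSTALLATION DATES

In this section

$$X_t=\mu(t+\theta)+Z_t.$$

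The $Z_t$ are independent with a common distribution function $F$ supported on $[-\bar z,\bar z]$. The planner knows the phase $\theta\in[0,1)$ and the demands observed so far. The trend $\mu$ is twice continuously differentiable, and for $x\ge0$

$$\mu'(x)>0,\qquad\mu''(x)\ge0,\qquad\beta\mu'(x+1)\le\mu'(x).\tag{3.1}$$

We also assume that the project cannot break even in the opening period:

$$\mu(1)+\bar z<\ell.\tag{3.2}$$

Once $\mu-\bar z$ exceeds all the break-even levels, the trend may be frozen without changing any decision. The model is thus compatible both with bounded increments and with Venezia's assumption that the demand distributions converge.

The *mean date* of the project is

$$T=\int_0^1E\,\tau(\ell)\,d\theta.$$

Let $\varphi(z)=E(z-Z_t)^+$, and write $u(x)=EU_t(\ell)$ when $t+\theta=x$. By (2.2), the project is installed as soon as the demand reaches the critical value $\psi(x)=\ell+\beta u(x+1)$. The corresponding critical shock $z(x)=\psi(x)-\mu(x)$ satisfies

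$$z(x)=\ell-\mu(x)+\beta u(x+1),\qquad u(x)=\varphi(z(x)).\tag{3.3}$$

This recursion is finite, since $u(x)=0$ when $\mu(x)\ge\ell+\bar z$. By backward induction, $z$ is strictly decreasing.

Put $f(x)=F(z(x))$. Apart from countably many $x$, this is the probability of waiting. The function $f$ is nonincreasing, vanishes for large $x$, and equals 1 on $[0,1]$ by (3.2). Setting $f=1$ for $x<0$, we have

$$T=\int_0^\infty S(x)\,dx,\qquad S(x)=\prod_{k\ge0}f(x-k).\tag{3.4}$$

Let $P_k(x)=f(x+1)\cdots f(x+k)$, with $P_0=1$, and define

$$m(x)=\sum_{k\ge0}P_k(x),\qquad w(x)=\sum_{k\ge0}\beta^k\mu'(x+k)P_k(x),\qquad\kappa(x)=\frac{m(x)}{w(x)}.$$

Thus $m(x)$ is the expected remaining wait after a postponement at $x$. The proof of the main result rests on two properties of $\kappa$.

**LEMMA 3.1:** *The function $\kappa$ is nonincreasing, and $\kappa(x)\ge\beta\kappa(x-1)$ for $x\ge1$.*

*Proof:* The number $1/\kappa(x)$ is the average of $\gamma_k=\beta^k\mu'(x+k)$ with weights $P_k(x)$. By (3.1), $\gamma_k$ is nonincreasing in $k$.

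Let $y>x$. Since $f$ is nonincreasing, $P_k(y)P_j(x)\ge P_k(x)P_j(y)$ whenever $k<j$. Therefore

$$m(x)\sum_k\gamma_kP_k(y)-m(y)\sum_k\gamma_kP_k(x)=\sum_{k<j}(\gamma_k-\gamma_j)\big[P_k(y)P_j(x)-P_k(x)P_j(y)\big]\ge0.$$

Convexity of $\mu$ gives $w(y)\ge\sum_k\gamma_kP_k(y)$. Hence $1/\kappa(y)\ge1/\kappa(x)$.

Next, $1/\kappa(x)\le\gamma_0=\mu'(x)$, so (3.1) gives $\mu'(x-1)\ge\beta/\kappa(x)$. It follows that

$$w(x-1)=\mu'(x-1)+\beta f(x)w(x)\ge\frac{\beta}{\kappa(x)}\big[1+f(x)m(x)\big]=\frac{\beta\,m(x-1)}{\kappa(x)}.$$

Q.E.D.

As in Rothschild and Stiglitz [1970], $F_1$ is *riskier* than $F_0$ if the two distributions have the same mean and $\varphi_1\ge\varphi_0$.

**PROPOSITION 3.1:** *Assume (3.1) and (3.2). Let $F_1$ be riskier than $F_0$, both being supported on $[-\bar z,\bar z]$. Then $\psi_1(x)\ge\psi_0(x)$ for every $x$, and yet*

$$T_1\le T_0.$$

*Proof:* The first assertion, which is Venezia's, follows from (3.3) by backward induction.

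For the second, suppose first that $F_0$ and $F_1$ are smooth. Put $F_r=(1-r)F_0+rF_1$, and let a dot denote differentiation in $r$. Define

$$d(x)=(\varphi_1-\varphi_0)(z(x))\ge0.$$

Since $\varphi_1=\varphi_0$ outside $[-\bar z,\bar z]$, the function $d$ vanishes on $[0,1]$ and for large $x$. Differentiating (3.3) in $x$ and in $r$ gives

$$z'=-w,\qquad\dot u=d+f\dot z,\qquad\dot z(x-1)=\beta\dot u(x).\tag{3.5}$$

In particular $\dot u\ge0$. From $f=\varphi'(z)$ we obtain

$$\dot f=(\varphi_1-\varphi_0)'(z)+\varphi''(z)\,\dot z=-\frac{d'+f'\dot z}{w}.$$

The product rule gives $\dot S(x)=\sum_kS(x-k-1)\dot f(x-k)P_k(x-k)$. Integrating,

$$\dot T=\int S(x-1)\,m(x)\,\dot f(x)\,dx=-\int S(x-1)\,\kappa(x)\big[d'(x)+f'(x)\dot z(x)\big]dx.$$

After integration by parts, the term containing $d'$ becomes

$$\int d(x)\big[S(x-1)\kappa'(x)+S'(x-1)\kappa(x)\big]dx.$$

In the other term we use $f'(x)S(x-1)=S'(x)-f(x)S'(x-1)$ and shift the variable in the first part. That term becomes

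$$\int S'(x-1)\big[\kappa(x)f(x)\dot z(x)-\kappa(x-1)\dot z(x-1)\big]dx.$$

No boundary terms arise, because $S'=0$ on $(-\infty,1]$. Adding the two expressions and using (3.5), we find

$$\dot T=\int d(x)\,S(x-1)\,\kappa'(x)\,dx+\int S'(x-1)\,\dot u(x)\big[\kappa(x)-\beta\kappa(x-1)\big]dx.\tag{3.6}$$

Since $S'\le0$, both integrals are nonpositive by Lemma 3.1.

In the general case, convolve both distributions with the same smooth density on $[-1/n,1/n]$. This preserves their order, and it preserves (3.2) for large $n$. As $n\to\infty$, each $\varphi$ converges uniformly, so each $z(x)$ converges by (3.3). Since $z$ is strictly decreasing, $z(x)$ is a continuity point of $F$ for almost every $x$. Thus $f$ converges almost everywhere, and (3.4) converges by dominated convergence.

Q.E.D.

Neither the convexity nor the averaging can be dropped. If the shocks are small enough, a demand that has reached $\ell$ stays above it, and then $T=E\mu^{-1}(\ell-Z_t)$. Small mean-zero shocks therefore cause a delay whenever $\mu''<0$ at $\mu^{-1}(\ell)$. For a fixed phase with $\mu(t+\theta)=\ell$, any sufficiently small symmetric two-point shock adds half a period to $E\tau(\ell)$.

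## 4. THE CASE WHERE THE DEMANDS ARE NOT INDEPENDENT

We now take a linear trend of slope $g>0$. The planner observes the past of a stationary sequence of random vectors $(\omega_t)_{t\in\mathbb Z}$. Let $\varepsilon_t$ and $Z_t$ be fixed bounded functions of $(\omega_t,\omega_{t-1},\ldots)$, with $E_{t-1}\varepsilon_t=0$ and $EZ_t=0$. Measured from a base level, the demand is

$$X_t=L_t+Z_t,\qquad L_0=0,\qquad L_t-L_{t-1}=g+\varepsilon_t.\tag{4.1}$$

This is the decomposition into permanent and transitory shocks of Beveridge and Nelson [1981]. We put

$$\sigma^2=E\varepsilon_t^2,\qquad v^2=EZ_t^2.$$

A random walk is the case $Z=0$ with independent $\varepsilon_t$. We speak of the *Markov case* when $\varepsilon=0$, the economic state $s_t$ is an observed finite Markov chain in its steady state, and the $Z_t$ are conditionally independent with distributions $F_{s_t}$. This is Venezia's model with a linear trend.

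Without shocks the project is installed at $\lceil\ell/g\rceil$. We define the *mean delay* by

$$\Delta=\lim_{C\to\infty}\frac1C\int_0^C\big(E\tau(\ell)-\lceil\ell/g\rceil\big)\,d\ell.\tag{4.2}$$

When $\sigma=0$ no limit is needed. If $|Z_t|\le\bar z$, then $\xi_0\le\bar z$, and stationarity gives

$$\tau(\ell+g)\overset{\text{law}}{=}\tau(\ell)+1\qquad(\ell>\bar z).\tag{4.3}$$

The integrand in (4.2) is then periodic beyond $\bar z$, and $\Delta$ equals the phase-averaged delay of Section 3.

**PROPOSITION 4.1:** *Under (4.1) the limit (4.2) exists, and*

$$-\frac{1-\beta}{1+\beta}\,\frac{v^2}{2g^2}\;\le\;\Delta\;\le\;\frac{\sigma^2}{2g^2}.\tag{4.4}$$

*Equality holds on the right if and only if the demand almost surely never falls. For a fixed demand process, $\Delta\to\sigma^2/(2g^2)$ as $\beta\to1$.*

*Proof:* Define the index for all $t\in\mathbb Z$, and put

$$Y_t=\sup_{s\le t}\xi_s,\qquad D_t=Y_t-X_t,\qquad\Lambda_t=U_t(Y_t)\ge0.$$

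By Lemma A.3, $D_t$ is stationary and square integrable, and

$$\Delta=\frac{\sigma^2}{2g^2}-\frac{ED_0}{g}.\tag{4.5}$$

By Lemma A.1, $\Lambda_t=E_t\sum_{k\ge0}\beta^kD_{t+k}$. Moreover, when $Y_t>Y_{t-1}$ we have $Y_t=\xi_t$, and hence $\Lambda_t=0$. Thus

$$D_t=\Lambda_t-\beta E_t\Lambda_{t+1},\qquad(Y_t-Y_{t-1})\Lambda_t=0.\tag{4.6}$$

*The upper bound.* By (4.6), $ED_0=(1-\beta)E\Lambda_0\ge0$. Equality forces $\Lambda=0$, hence $D=0$, so that $X=Y$ never falls. Conversely, if $X$ never falls, then $U_{t+1}(X_t)=0$, so $\xi=X$ and $D=0$.

Since $\xi\le X$, we also have

$$E\Lambda_0\le\sum_{u\le0\le s}E(X_u-X_s)^+.$$

By the Azuma–Hoeffding inequality the terms decrease exponentially in $s-u$. The sum is therefore finite, and it does not depend on $\beta$. Hence $ED_0\to0$ as $\beta\to1$.

*The lower bound.* We adapt the second-moment argument of Kingman [1962] for queues, replacing the time shift by a discounted analogue.

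Work in $L^2$, with $\langle V,W\rangle=E[VW]$, and omit the subscript 0. Let $B$ be the backward shift, which is unitary, and put

$$Q=(1-\beta B)^{-1},\qquad\Phi=(B-\beta)Q.$$

Direct multiplication gives

$$\Phi^*\Phi=1,\qquad(1+\beta)Q(1-B)=1-\Phi,\qquad Q^*\Phi=BQ.\tag{4.7}$$

The increment $Y_0-Y_{-1}=g+\varepsilon+(1-B)(Z+D)$ is known at time 0, and $\Lambda=E_0Q^*D$. The second relation in (4.6) therefore gives $\langle Q(Y_0-Y_{-1}),D\rangle=0$. With $e=(1+\beta)Q\varepsilon$, this reads

$$\frac{1+\beta}{1-\beta}\,g\,ED=-\langle e,D\rangle-\langle(1-\Phi)Z,D\rangle-\langle(1-\Phi)D,D\rangle.\tag{4.8}$$

If $V$ is known at time 0, then $BQV$ is known at time $-1$. Hence

$$\langle e,\Phi V\rangle=(1+\beta)\langle\varepsilon,BQV\rangle=0.$$

This applies to $V=D$ and to $V=Z$. Put $W=(1-\Phi)D$. Since $\Phi$ preserves inner products,

$$\langle e,D\rangle=\langle e,W\rangle,\qquad\langle(1-\Phi)Z,D\rangle=-\langle\Phi Z,W\rangle,\qquad\langle(1-\Phi)D,D\rangle=\tfrac12\|W\|^2.$$

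The right side of (4.8) is thus

$$\langle\Phi Z-e,W\rangle-\tfrac12\|W\|^2\le\tfrac12\|\Phi Z-e\|^2=\tfrac12\big(v^2+\|e\|^2\big).$$

The $\varepsilon_t$ are uncorrelated, so $\|e\|^2=\sigma^2(1+\beta)/(1-\beta)$. Consequently

$$g\,ED\le\frac{\sigma^2}{2}+\frac{1-\beta}{1+\beta}\,\frac{v^2}{2},$$

and (4.5) completes the proof.

Q.E.D.

In the Markov case, with any number of states, the mean date is therefore *strictly* earlier than under certainty whenever the demand can fall. The advance is nevertheless limited. If $\beta=0.9$ and $v$ equals three periods of growth, it is at most $9/38$ of a period.

Proposition 4.1 compares risk with certainty. Two risky demands can still be compared if the dates are discounted.

**PROPOSITION 4.2:** *In the Markov case, let every $F_i$ become riskier, all supports lying in $[-\bar z,\bar z]$. Then, for $\ell>\bar z$, the quantity $\int_\ell^{\ell+g}E\beta^{\tau(y)}dy$ does not decrease.*

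*Proof:* Let $V$ be the maximal savings from a single project with $a=1$ and $b=\ell$. By the proof of Proposition 2.1 and by (4.3),

$$V=E\sum_t\beta^t(Y_{0,t}-\ell)^+=\frac1{1-\beta}\int_\ell^\infty E\beta^{\tau(y)}dy=\frac1{(1-\beta)^2}\int_\ell^{\ell+g}E\beta^{\tau(y)}dy.$$

Also $V=EU_0(\ell)+\sum_t\beta^t(gt-\ell)$. Given $s_t$, equation (2.2) shows that $U_t(\ell)$ is convex in $Z_t$ and nondecreasing in $E_tU_{t+1}(\ell)$. It vanishes for large $t$. Backward induction, as in Venezia's Lemma 3.1, shows that each $E[U_t(\ell)\mid s_t=i]$ is nondecreasing in risk. Hence so is $V$.

Q.E.D.

## 5. EXAMPLES

Throughout this section $\beta\in(0,1)$ is arbitrary.

### The greatest delay

Let $Z=0$, and let the $\varepsilon_t$ be independent with mean zero and values $-g$ and $\sigma^2/g$. Their variance is $\sigma^2$, and the demand never falls. Hence $\Delta=\sigma^2/(2g^2)$. In this case the formula is the classical second-order term of the renewal function.

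### The greatest advance

Fix $n\ge2$ and $\alpha\in(0,1)$. The economy has a calm state $*$ and cycle states $0,\ldots,n-1$. From $j<n-1$ it moves to $j+1$. From $*$ or $n-1$ it moves to $0$ with probability $\alpha$, and otherwise to $*$. This chain is irreducible and aperiodic.

Put $\lambda_*=0$ and

$$\lambda_j=\frac g{1-\beta}\left(n\,\frac{1-\beta^j}{1-\beta^n}-j\right),\qquad0\le j\le n.$$

Then $\lambda_0=\lambda_n=0$, and $\lambda_j>0$ in between by strict concavity. Let $\varepsilon=0$. Let $Z_t=0$ in the calm state and $Z_t=(1+\beta)(\lambda_{j+1}-\lambda_j)$ in state $j$. Calm is thus interrupted at random by a boom which decays into a slump.

**PROPOSITION 5.1:** *This demand attains the lower bound in (4.4). Every $v>0$ is obtained for suitable $n$ and $\alpha$.*

*Proof:* Put $\tilde\Lambda_t=\lambda_{s_t}$. The value $\tilde\Lambda_{t+1}$ is known at $t$, and $Z_t=(1+\beta)(\tilde\Lambda_{t+1}-\tilde\Lambda_t)$ has mean zero. Define $\tilde Y_t=gt+\tilde\Lambda_{t+1}-\beta\tilde\Lambda_t$. Then

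$$\tilde Y_t-X_t=\tilde\Lambda_t-\beta\tilde\Lambda_{t+1},\tag{5.1}$$

$$\tilde Y_t-\tilde Y_{t-1}=g+\tilde\Lambda_{t+1}-(1+\beta)\tilde\Lambda_t+\beta\tilde\Lambda_{t-1}.\tag{5.2}$$

By the formula for $\lambda_j$, the increment (5.2) is zero when $\tilde\Lambda_t>0$. It is positive when $\tilde\Lambda_t=0$. For every stopping time $\tau\ge t$, (5.1) now gives

$$E_t\sum_{s=t}^{\tau-1}\beta^{s-t}(\tilde Y_t-X_s)\le E_t\sum_{s=t}^{\tau-1}\beta^{s-t}(\tilde Y_s-X_s)=\tilde\Lambda_t-E_t\beta^{\tau-t}\tilde\Lambda_\tau\le\tilde\Lambda_t.$$

Equality holds when $\tau$ is the first zero of $\tilde\Lambda$ from $t$ on. Thus $U_t(\tilde Y_t)=\tilde\Lambda_t$.

It follows that $U_{t+1}(\tilde Y_t)=\tilde\Lambda_{t+1}$. Indeed, either $\tilde Y_{t+1}=\tilde Y_t$, or $0\le U_{t+1}(\tilde Y_t)\le U_{t+1}(\tilde Y_{t+1})=0$. By (2.2) and (5.1), $H_t(\tilde Y_t)=\tilde\Lambda_t$. So $\xi_t\le\tilde Y_t$, with equality whenever $\tilde Y$ rises. Hence $Y=\tilde Y$ and $\Lambda=\tilde\Lambda$.

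Multiplying (5.2) by $\Lambda_t$ and taking expectations, we get

$$g\,E\Lambda_t=\frac{1+\beta}2\,E(\Lambda_{t+1}-\Lambda_t)^2=\frac{v^2}{2(1+\beta)}.$$

Since $\Delta=-(1-\beta)E\Lambda_t/g$, the bound is attained.

Finally, as $\alpha$ varies, the fraction of time spent in cycles takes every value in $(0,1)$. So $v^2$ takes every value in $(0,v_n^2)$, where

$$v_n^2=\frac{(1+\beta)^2}{n}\sum_{j<n}(\lambda_{j+1}-\lambda_j)^2\ge\frac{\lambda_1^2}{n}.$$

As $\lambda_1\ge g\,(n-1/(1-\beta))$, this tends to infinity with $n$.

Q.E.D.

### Two economic states

**PROPOSITION 5.2:** *There is a two-state Markov case in which an increase in risk strictly increases $\Delta$.*

*Proof:* Take $g=1$ and an integer $n>1/(\beta(1-\beta))$. The state changes with probability $\alpha$ in each period.

- In state 1, the period is a *peak*, with $Z_t=h_1$, with probability $\alpha$. Otherwise it is *quiet*, with $Z_t=0$.
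- In state 2, the period is a *boom*, with $Z_t=h_2\pm r$, each sign having probability $1/2$.

Here $r\ge0$ is the risk parameter. The mean of $Z_t$ does not depend on $r$, so centering it would not affect the comparison.

We claim that, for suitable $h_1,h_2$ and small $r$, the value of $\xi_t-t$ is

$$0\ \text{ if quiet},\qquad n-\tfrac12-d\ \text{ at a peak},\qquad n-\tfrac32\pm\rho\ \text{ in a boom}.$$

Here $d=\rho=0$ if $r=0$, and $0<d<\rho<1/4$ otherwise. Let the *run* of a period extend from it up to, but not including, the next period whose proposed index is at least as large. By Lemma A.2 it suffices to check that $\xi_t-X_s$ has expected discounted sum zero over the run of $t$.

A quiet period has a run of length one, so the condition holds.

The run of a boom consists of the boom and the quiet periods directly following it, up to $n-1$ periods in all. Let $m_2$ be its mean length and $w_2$ its mean discounted length. Choose $h_2$ so that the condition holds at $r=0$. It then holds for small $r$ with $\rho=r/w_2$.

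At $r=0$, the run of a peak consists of the peak and the quiet periods directly following it, up to $n$ periods in all. Let $m_1$ and $w_1$ be its mean and mean discounted lengths, and choose $h_1$ so that the condition holds. For $r>0$ there is one change. If the next period is a low boom, which has probability $\alpha/2$, the run also includes the run of that boom. The condition becomes

$$w_1d=\tfrac12\alpha\beta w_2(\rho-d),\tag{5.3}$$

which has a solution $d\in(0,\rho)$. This proves the claim.

We now compare $Y_t$ at $r$ with $Y_t$ at $0$, using the runs for $r=0$.

- Over the run of a peak, it changes by $-d$.
- Over the run of a boom directly following a peak, it changes by $\max(-d,\pm\rho)$, whose mean is $(\rho-d)/2$.
- Over the run of any other boom, it changes by $\pm\rho$, whose mean is zero.
- Elsewhere it does not change.

Peaks have frequency $\alpha/2$. By (4.5) and (5.3),

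$$\Delta(r)-\Delta(0)=\frac\alpha2\Big[m_1d-\frac\alpha2m_2(\rho-d)\Big]=\frac{\alpha w_1d}2\Big[\frac{m_1}{w_1}-\frac{m_2}{\beta w_2}\Big].$$

As $\alpha\to0$, we have $m_2/w_2\to1$ and $m_1/w_1\to n(1-\beta)/(1-\beta^n)>1/\beta$. The difference is therefore positive for small $\alpha$.

Q.E.D.

With two states, then, added risk can undo part of the advance. By Proposition 4.1 it can never undo more than all of it.

## APPENDIX

**LEMMA A.1:** *The index satisfies $X_t-\beta\delta/(1-\beta)^2\le\xi_t\le X_t$. For every integrable $y$ known at $t$,*

$$U_t(y)=E_t\sum_{s\ge t}\beta^{s-t}\big(\max(y,Y_{t,s})-X_s\big).$$

*In particular, (2.3) holds.*

*Proof:* For $y\le X_t$ we have

$$0\le U_{t+1}(y)\le\sum_{k\ge0}\beta^k(k+1)\delta=\frac{\delta}{(1-\beta)^2}.$$

By (2.2), the zero of $H_t$ lies in the stated interval.

Put $y'=\max(y,\xi_t)$. Then

$$U_t(y)=H_t(y')=y'-X_t+\beta E_tU_{t+1}(y').$$

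Iterate this identity $n$ times. The remainder is $O\big(\beta^n(n+|y|+|X_t|)\big)$, which tends to zero. Taking $y=\xi_t$ gives (2.3).

Q.E.D.

**LEMMA A.2:** *Let $\tilde\xi_t$ be known at $t$, with $\tilde\xi_t-X_t$ uniformly bounded. Let $R_t$ be the first $s>t$ with $\tilde\xi_s\ge\tilde\xi_t$. If*

$$E_t\sum_{s=t}^{R_t-1}\beta^s(\tilde\xi_t-X_s)=0\quad\text{for all }t,$$

*then $\tilde\xi=\xi$.*

*Proof:* Put $\tilde Y_{t,s}=\max_{t\le u\le s}\tilde\xi_u$. Summing the hypothesis over the successive times $t,R_t,R_{R_t},\ldots$ gives (2.3) with $\tilde Y$ in place of $Y$. Applying this at $t$ and at a stopping time $\tau>t$, we obtain

$$E_t\sum_{s=t}^{\tau-1}\beta^s(\tilde\xi_t-X_s)=E_t\Big[\sum_{s=t}^{\tau-1}\beta^s(\tilde\xi_t-\tilde Y_{t,s})-\sum_{s\ge\tau}\beta^s(\tilde Y_{t,s}-\tilde Y_{\tau,s})\Big]\le0.$$

Equality holds for $\tau=R_t$. Hence $H_t(\tilde\xi_t)=0$.

Q.E.D.

**LEMMA A.3:** *Under (4.1), $D_t$ is stationary and square integrable, the limit (4.2) exists, and (4.5) holds.*

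*Proof:* Adding a constant to all demands adds the same constant to the index. Hence $\xi_t-L_t$ is stationary, and it is bounded by Lemma A.1. It follows that $N_t=Y_t-L_t$ and $D_t=N_t-Z_t$ are stationary.

Choose $A>0$ with $|\varepsilon_t|\le A$. For $x\ge0$ and $k\ge1$, the Azuma–Hoeffding inequality gives

$$P(L_{t-k}-L_t\ge x)\le\exp\Big(-\frac{(x+gk)^2}{2kA^2}\Big)\le\exp\Big(-\frac{gx}{A^2}-\frac{g^2k}{2A^2}\Big).$$

Summing over $k$ shows that $N_t$, which is bounded below, has moments of all orders. The Azuma–Hoeffding inequality also shows that $E\tau(\ell)<\infty$ and that $L_t\to\pm\infty$ as $t\to\pm\infty$. By optional stopping,

$$g\,E\tau(\ell)-\ell=E\big[L_{\tau(\ell)}-\ell\big].\tag{A.1}$$

Let $\tau^*(\ell)$ be the first $t\in\mathbb Z$ with $\xi_t\ge\ell$. Then $\tau^*(\ell)=t$ exactly when $Y_{t-1}<\ell\le Y_t$, and $\tau^*(\ell)=\tau(\ell)$ when $\ell>Y_{-1}$. Since $\xi-L$ and the increments of $L$ are bounded, $L_{\tau^*(\ell)}-\ell$ is uniformly bounded. So is $L_{\tau(\ell)}-\ell$ for $\ell\ge0$.

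Put $n=\lfloor C/g\rfloor$. Since $E|Y_n-C|=O(\sqrt C)$,

$$\int_0^CE\big[L_{\tau(\ell)}-\ell\big]d\ell=E\sum_{t=1}^n\int_{Y_{t-1}}^{Y_t}(L_t-\ell)\,d\ell+O(\sqrt C).$$

The inner integral equals $\frac12\big[(g+\varepsilon_t-N_{t-1})^2-N_t^2\big]$. By stationarity and $E_{t-1}\varepsilon_t=0$, its expectation is $\frac12(g^2+\sigma^2)-gEN_0$. Using (A.1), we conclude that

$$\frac1C\int_0^C\Big(E\tau(\ell)-\frac\ell g\Big)d\ell\;\longrightarrow\;\frac12+\frac{\sigma^2}{2g^2}-\frac{EN_0}g.$$

The average of $\lceil\ell/g\rceil-\ell/g$ tends to $1/2$, and $EN_0=ED_0$. This gives (4.5).

Q.E.D.
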